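# Optimal Dynamic Regret for Every Variance Sequence in Non-stationary Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $d$-dimensional linear bandits whose parameter drifts by at most $B_K\ge1$ over $K$ rounds, and whose noise level $\sigma_k$ is revealed along with the reward. Known variance-dependent guarantees use the total variance $V_K=\sum_k\sigma_k^2$. We show that this quantity can overstate the regret by a polynomial factor, and we determine the minimax dynamic regret, up to logarithms, for every sequence $(\sigma_1,\dots,\sigma_K)$. One efficient algorithm attains it with high probability, given $B_K$ and no advance information about the sequence. In particular, its regret is
$$\tilde O\big(d^{2/3}B_K^{1/3}S_K^{2/3}+\sqrt{dB_KK}\big),\qquad S_K=\textstyle\sum_k\sigma_k\le\sqrt{KV_K}.$$
The arm sets, parameters and noise levels may all be chosen adaptively. We also prove that this rate is unattainable if the levels are hidden, or if they may depend on the arm just played.

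## 1 Introduction

In a non-stationary linear bandit, the mean reward of an arm $a$ in round $k$ is $\langle a,\theta_k\rangle$, and the unknown vector $\theta_k$ moves over time. The learner is judged by its *dynamic regret*, the reward lost against the best arm of each round. The movement is limited by a *total variation budget* $B_K\ge\sum_k\|\theta_{k+1}-\theta_k\|$.

Wang et al. (2024) brought the noise variance into this problem. When each variance is observed, they obtain regret
$$\tilde O\big(d^{7/8}(B_KV_K)^{1/4}K^{1/2}+d^{5/6}B_K^{1/3}K^{2/3}\big).\tag{1}$$
They leave open the gap to the lower bound $\tilde\Omega((B_KV_KK)^{1/3}+\sqrt{B_KK})$ of Wei et al. (2016). Since then, Hu et al. (2026) have reached the rate $K^{2/3}$ for changing arm sets without using variances. Zhang (2026) has settled the worst case over all environments with a given $V_K$ for multi-armed bandits.

Even a bound matching Wei et al. (2016) would leave part of the problem open. Take $d$ and $B_K$ constant and compare two environments. In the first, $\sigma_k=K^{-1/8}$ throughout. In the second, $\sigma_k=1$ on $K^{3/4}$ unannounced rounds and $\sigma_k=0$ on the others. Both have $V_K=K^{3/4}$. The first forces regret $K^{7/12}$, so no guarantee in terms of $V_K$ can promise less for the second. This leads to the question:

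> *What is the best dynamic regret for a given sequence of variances, and can a learner reach it without seeing the sequence in advance?*

We resolve both parts up to logarithmic factors. For the second environment, the answer is $\tilde\Theta(\sqrt K)$. Our results are as follows.

- We give an efficient algorithm, Hindsight-Restarted Design (HRD), whose regret is $\tilde O(\mathcal R(\sigma))$ for an explicit functional $\mathcal R$ of the realized sequence (Theorem 4.3). This implies the bound $\tilde O(d^{2/3}B_K^{1/3}S_K^{2/3}+\sqrt{dB_KK})$. It improves (1), and on uneven sequences it falls polynomially below the total-variance rate. HRD needs neither $V_K$ nor $S_K$.
- We prove a lower bound $\Omega(\mathcal R(\sigma))$ for every sequence $\sigma$, every $d\ge2$ and every $B_K\in[1,K]$ (Theorem 4.7). It holds even for a learner told $\sigma$ at the start.
- We show that both of our assumptions on the noise level are needed (Theorem 5.1). Dropping either one raises the regret from $\tilde O(K^{8/15})$ to $\Omega(K^{3/5})$ when $S_K=O(K^{4/5})$.

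**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\|x\|_A^2=x^\top Ax$. The map $\Pi$ is the projection onto the unit ball. The letters $c,C$ and the symbols $\lesssim,\gtrsim$ refer to absolute constants, and $\tilde O$ also suppresses logarithms.

| Model | Result | Regret | Varying arm set | Tuned with |
|---|---|---|---|---|
| Linear | Wei and Luo (2021) | $dB_K^{1/3}K^{2/3}$ | No | – |
| Linear | Wang et al. (2024), observed variance | Eq. (1) | Yes | $B_K,V_K$ |
| Linear | Wang et al. (2024), hidden variance | $d^{4/5}V_K^{2/5}B_K^{1/5}K^{2/5}+d^{2/3}B_K^{1/3}K^{2/3}$ | Yes | $B_K,V_K$ |
| Linear | Hu et al. (2026) | $d^{5/6}B_K^{1/3}K^{2/3}+d\sqrt K$ | Yes | $B_K$ |
| Linear | **HRD**, observed level | $\mathcal R(\sigma)\le d^{2/3}B_K^{1/3}S_K^{2/3}+\sqrt{dB_KK}$ | Yes | $B_K$ |
| Linear | **Lower bound**, every $\sigma$ | $\mathcal R(\sigma)$ | Yes | – |
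| $N$ arms | Zhang (2026), hidden variance | $(NB_KV_KK)^{1/3}+\sqrt{NB_KK}$ | No | $B_K,V_K$ |

*Table 1: Dynamic regret for $B_K\ge1$, without logarithmic factors.*

## 2 Related Work

Our work draws on the literature on drifting rewards and on the literature on time-varying noise.

### 2.1 Non-stationary Bandits and Regression

Besbes et al. (2014) analyzed multi-armed bandits under a variation budget, and Wei et al. (2016) added variances. For linear bandits, Cheung et al. (2019) proved the lower bound $\Omega(d^{2/3}B_K^{1/3}K^{2/3})$. Our hard instances adapt the block constructions of these papers. With general changing arm sets, the known bounds for optimistic algorithms that forget old data scale as $K^{3/4}$.

Hu et al. (2026) instead use a reduction to regression. That approach goes back to Abe and Long (1999) and Foster and Rakhlin (2020), and was extended to linear arms by Foster et al. (2020) and Zhu et al. (2022). Our exploration rule is a gap-weighted design in the spirit of the last two papers, computed by determinant doubling as in Awerbuch and Kleinberg (2008). What is new is that its learning rate may be chosen after the arm is played.

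With full information, Li et al. (2026) obtained the sharp rate $d^{1/3}K^{1/3}B_K^{2/3}$ for exp-concave losses. We need a version that scales with the noise level, and we prove it directly. It uses a multiscale lifting of the moving comparator, as in Zhang et al. (2023) and Jacobsen and Orabona (2024). Running a second-order method on top of gradient methods follows Gaillard and Gerchinovitz (2015).

### 2.2 Bandits with Heteroscedastic Noise

For stationary linear bandits, regret $\tilde O(d\sqrt{V_K}+d)$ is attainable with observed variances (Zhou and Gu, 2022) and with hidden ones (Zhao et al., 2023). He and Gu (2026) proved lower bounds for general variance sequences, which show that $V_K$ is essentially the right quantity there. Theorem 4.7 is the counterpart under drift, where a different quantity appears. Zhao et al. (2026) go below the total variance for simple regret with a fixed arm set and no drift.

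Jia et al. (2024) distinguish a *weak* adversary, which fixes the variance before the arm is drawn, from a *strong* one, which fixes it afterwards. Section 4 concerns the first kind, and Theorem 5.1(b) the second.

## 3 Problem Setting

Round $k\in[K]$ has three steps.

1. Knowing the past, the environment picks a nonempty compact arm set $\mathcal D_k$ and a vector $\theta_k$ in the unit ball of $\mathbb R^d$, and a noise level $\sigma_k\in[0,1]$.
2. The learner sees only $\mathcal D_k$ and draws $a_k\in\mathcal D_k$.
3. The learner sees $\sigma_k$ and $r_k=\mu_k+\epsilon_k$, where $\mu_k=\langle a_k,\theta_k\rangle$.

Let $\mathcal F_k$ contain everything up to and including step 1 of round $k$. We assume
$$|\epsilon_k|\le1,\qquad \mathbb E[\epsilon_k\mid\mathcal F_k,a_k]=0,\qquad \mathbb E[\epsilon_k^2\mid\mathcal F_k,a_k]\le\sigma_k^2 .$$
The learner knows $K$ and a number $B_K\in[1,K]$ such that $\sum_{k<K}\|\theta_{k+1}-\theta_k\|\le B_K$ almost surely. With $a_k^*\in\arg\max_{a\in\mathcal D_k}\langle a,\theta_k\rangle$, the dynamic regret is
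$$\mathrm{Regret}(K)=\sum_{k=1}^K\langle a_k^*-a_k,\theta_k\rangle .$$

This is the known-variance model of Wang et al. (2024) with unit bounds and one restriction. The law of the noise may depend on the arm, but the bound $\sigma_k$ is fixed before the arm is drawn. Remark 4.6 and Section 5 describe what happens without this restriction.

Sort the levels as $\sigma_{(1)}\ge\dots\ge\sigma_{(K)}$ and define
$$\Psi(\sigma)=\max_{n\in[K]}\min\Big\{n,\ (d^2B_K)^{1/3}(n\sigma_{(n)})^{2/3}\Big\},\qquad \mathcal R(\sigma)=\Psi(\sigma)+\min\big\{K,\sqrt{dB_KK}\big\}.$$

## 4 Non-stationary Linear Contextual Bandit with Observed Variance

Over $n$ rounds of noise level $s$, the per-round regret to aim for is
$$\rho(s,n)=(d^2B_Ks^2/n)^{1/3}.$$
A reduction to regression reaches it with learning rate $\gamma\approx d/\rho$. The difficulty is that the level of a round, and hence its rate, is known only after the arm is played.

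HRD therefore keeps one design matrix for every possible rate, and explores only the directions that a matrix does not yet cover. The matrix of rate $\gamma$ is emptied only after a round whose rate turns out to be at most $\gamma$. The cost of refilling it can then be charged to such rounds.

**Parameters.** Let $\Gamma$ be the least power of two that is at least $\sqrt{dK/B_K}$, and put
$$\mathcal G=\{1,2,4,\dots,\Gamma\},\quad L=|\mathcal G|,\quad \Lambda=(d+1)\lceil\log_2(2K+2)\rceil,\quad m=L\Lambda,\quad H=1+\lceil\log_2K\rceil .$$

**Cells and rates.** Round $\sigma_k$ up to the nearest $s\in\{1,2^{-1},\dots,2^{1-H}\}$. Suppose $k$ is the $t$-th round with this rounded level, and let $n$ be the power of two with $n\le t<2n$. We say that $k$ belongs to the *cell* $(s,n)$. There are at most $H^2$ cells, and cell $(s,n)$ has at most $n$ rounds. With $\rho=\rho(s,n)$, set
$$\gamma_k=\begin{cases}\max\{\gamma\in\mathcal G:\gamma\le d/\rho\}&\text{if }\rho<1,\\ 0&\text{if }\rho\ge1.\end{cases}\tag{2}$$

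> **Algorithm 1: Hindsight-Restarted Design (HRD)**
>
> Set $\hat\theta_1=0$ and $A_\gamma=I_{d+1}/K$ for all $\gamma\in\mathcal G$. For $k=1,\dots,K$:
>
> 1. Observe $\mathcal D_k$. Put $\Delta_k(a)=\max_{a'\in\mathcal D_k}\langle a'-a,\hat\theta_k\rangle$ and $\phi_k(a)=(a,\langle a,\hat\theta_k\rangle)\in\mathbb R^{d+1}$.
> 2. For each $\gamma\in\mathcal G$, start from the zero measure $\nu_{k,\gamma}$. While some $a\in\mathcal D_k$ has $z:=\|\phi_k(a)\|^2_{A_\gamma^{-1}}>m+\gamma\Delta_k(a)$, add mass $1/z$ at $a$ to $\nu_{k,\gamma}$, and add $\phi_k(a)\phi_k(a)^\top/z$ to $A_\gamma$.
> 3. Let $p_k$ be $\sum_\gamma\nu_{k,\gamma}$, with the remaining mass placed on an arm with $\Delta_k(a)=0$. Play $a_k\sim p_k$ and observe $(r_k,\sigma_k)$.
> 4. Compute $\gamma_k$ by (2). Reset $A_\gamma$ to $I_{d+1}/K$ for every $\gamma\ge\gamma_k$.
> 5. If $\gamma_k>0$, obtain $y_k$ from the copy of Algorithm 2 attached to the cell of $k$. Otherwise put $y_k=0$. Update
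> $$\hat\theta_{k+1}=\Pi\Big(\hat\theta_k+\frac{\gamma_k}{\Gamma}\big(y_k-\langle a_k,\hat\theta_k\rangle\big)a_k\Big).$$

The label $y_k$ is a denoised reward. It is computed after the round, so it may depend on the noise level. Step 5 merges the labels of all cells into a single estimate that is available before the next level is known.

The denoiser treats the rounds of its cell in blocks. Number the rounds of a block $t=1,2,\dots$, and put
$$\kappa(i,t)=\tfrac1H\,\#\big\{0\le h<H:\lceil i/2^h\rceil=\lceil t/2^h\rceil\big\}.$$
For a step size $\eta\in\mathcal H=\{2^{-1},\dots,2^{-H}\}$ and a scalar or vector sequence $(f_t)$, define recursively the linear filter
$$f_t^\eta=\eta\sum_{i<t}\kappa(i,t)\langle a_i,a_t\rangle\,(f_i-f_i^\eta).\tag{3}$$

> **Algorithm 2: Denoiser for a cell $(s,n)$ with $\rho<1$**
>
> Start a new block after every $\ell=\lceil n\rho/B_K\rceil$ rounds of the cell. In each block, set $v_1=0$. For $t=1,2,\dots$:
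>
> 1. Form $\psi_t=\big(\langle a_t,v_t\rangle,\ (a_t-a_t^\eta,\ r_t^\eta)_{\eta\in\mathcal H}\big)\in\mathbb R^{1+H(d+1)}$ and $G_t=I/K+\sum_{i<t}\psi_i\psi_i^\top$.
> 2. Put $g_t=\psi_t^\top G_t^{-1}\sum_{i<t}r_i\psi_i$ and $u_t=\|\psi_t\|_{G_t^{-1}}^2\big/\big(1+\|\psi_t\|_{G_t^{-1}}^2\big)$.
> 3. Output $y_t=(1-u_t)g_t+u_tr_t$, and set $v_{t+1}=\Pi\big(v_t+(r_t-\langle a_t,v_t\rangle)a_t\big)$.

For finite arm sets, a round of HRD takes $\tilde O(d^3|\mathcal D_k|)$ operations. Step 2 of Algorithm 1 makes fewer than $m$ insertions (Appendix A), and (3) needs one running sum for each dyadic interval containing $t$.

The analysis rests on two lemmas. Write $x_k(a)=\langle a,\theta_k-\hat\theta_k\rangle$. Fix $\delta\in(0,1)$ and put $\iota=\log(4dK/\delta)$.

**Lemma 4.1 (rates chosen in hindsight).** *For any vectors $\hat\theta_k$ in the unit ball and any rates $\gamma_k\in\{0\}\cup\mathcal G$, steps 1–4 of Algorithm 1 are well defined, and*
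$$\sum_k\mathbb E_{a\sim p_k}\langle a_k^*-a,\theta_k\rangle\le4\,\#\{k:\gamma_k=0\}+\underbrace{\sum_{k:\gamma_k>0}\frac{4m}{\gamma_k}}_{\text{exploration}}+\underbrace{\sum_k\gamma_k\mathbb E_{a\sim p_k}x_k(a)^2}_{\text{estimation}}+\underbrace{4\Gamma B_K}_{\text{drift}} .$$

*Proof.* See Appendix A.

The lemma is deterministic. Its two middle terms are, up to logarithms, what the usual reduction gives when $\gamma_k$ is known before round $k$. The drift term is the price of learning the rate late.

**Lemma 4.2 (denoising).** *With probability at least $1-\delta/2$, every cell $(s,n)$ with $\rho=\rho(s,n)<1$ satisfies*
$$\sum_{k\text{ in the cell}}(y_k-\mu_k)^2\le C\iota^2\Big(\frac{n\rho^2}{d}+B_K\Big).$$

*Proof.* See Appendix B.

Together the lemmas give the main result.

**Theorem 4.3.** *With probability at least $1-\delta$, HRD satisfies*
$$\mathrm{Regret}(K)\le C\iota^4\,\mathcal R(\sigma),$$
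*where $\sigma$ is the realized sequence of noise levels.*

*Proof.* See Appendix C.

The inequalities $n\sigma_{(n)}\le S_K\le\sqrt{KV_K}$ give a simpler form.

**Corollary 4.4.** *With probability at least $1-\delta$,*
$$\mathrm{Regret}(K)\le C\iota^4\Big(d^{2/3}B_K^{1/3}S_K^{2/3}+\sqrt{dB_KK}\Big)\le C\iota^4\Big(d^{2/3}(B_KV_KK)^{1/3}+\sqrt{dB_KK}\Big).$$

**Remark 4.5.** The last expression already has the dependence on $B_K$, $V_K$ and $K$ of the lower bound of Wei et al. (2016). The middle one can be much smaller. In the second environment of the introduction, (1) gives $K^{11/16}$, Hu et al. (2026) give $K^{2/3}$, and the total-variance rate is $K^{7/12}$. Corollary 4.4 gives $K^{1/2}$.

**Remark 4.6.** The choice $\sigma_k\equiv1$ is valid even when the variances are hidden or arm-dependent. With it, HRD has regret $\tilde O(d^{2/3}B_K^{1/3}K^{2/3})$ in the unrestricted model of Wang et al. (2024). This is at most the second term of either of their bounds in Table 1. We do not count this special case as our contribution, since it is the rate one expects from combining Li et al. (2026) with Foster et al. (2020).

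Theorem 4.3 is tight on every sequence.

**Theorem 4.7.** *Let $d\ge2$, $B_K\in[1,K]$ and $\sigma\in[0,1]^K$. Let $\epsilon_k=\sigma_k\xi_k$, where the $\xi_k$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. For every learner, even one that knows $\sigma$, there are arm sets and parameters, fixed in advance and obeying the budget $B_K$, such that $\mathbb E\,\mathrm{Regret}(K)\ge c\,\mathcal R(\sigma)$.*

*Proof.* See Appendix D.

**Remark 4.8.** If $K\ge d^3B_K$, the bound in terms of $S_K$ is itself tight on every sequence. Let $n$ maximize $n\sigma_{(n)}$, so that $S_K\le n\sigma_{(n)}\log(eK)$, and put $X=(d^2B_K)^{1/3}(n\sigma_{(n)})^{2/3}$. If $n\ge d^2B_K$, then $X\le n$ and hence $X\le\Psi(\sigma)$. Otherwise $X\le d^2B_K\le\sqrt{dB_KK}$. The minimax regret is therefore $\tilde\Theta(d^{2/3}B_K^{1/3}S_K^{2/3}+\sqrt{dB_KK})$.

## 5 Non-stationary Linear Contextual Bandit with Hidden or Arm-Dependent Variance

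Theorem 4.3 assumes that the level is revealed after the round and that it is fixed before the arm is drawn. The stationary bound $\tilde O(d\sqrt{V_K}+d)$ needs neither assumption. Under drift, both are needed.

**Theorem 5.1.** *Let $d=B_K=1$ and $K=q^5$ for an even integer $q\ge2$. Change the setting of Section 3 in one of two ways:*

*(a) the levels $\sigma_k$ are never revealed;*

*(b) the levels are revealed, but $\sigma_k$ may depend on $a_k$.*

*In either case, for every learner there is an environment with $S_K\le3K^{4/5}$ almost surely and $\mathbb E\,\mathrm{Regret}(K)\ge K^{3/5}/64$.*

*Proof.* See Appendix E.

**Remark 5.2.** For these parameters, Corollary 4.4 gives $\tilde O(K^{8/15})$. The lower bound $K^{3/5}$ equals $(B_KV_KK)^{1/3}$ at $V_K=K^{4/5}$. So in this example, either change removes the whole gain over the total-variance rate.

## 6 Conclusion and Future Work

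We have determined the minimax dynamic regret of linear bandits, up to logarithms, for every sequence of observed noise levels. For long horizons it depends on the sum of the standard deviations, and seeing each level one round late costs only logarithmic factors.

Three questions remain. HRD needs to know $B_K$. We treat only $B_K\ge1$, which is also the regime of (1), and smaller budgets allow smaller regret. Finally, Theorem 4.7 uses changing arm sets, and a fixed arm set may admit better rates on some sequences.

## Appendix A: Proof of Lemma 4.1

The resets of $A_\gamma$ split $[K]$ into intervals, which we call *$\gamma$-epochs*. A $\gamma$-epoch ends at its first round with $\gamma_k\le\gamma$, or at the horizon. Call one pass of the loop in step 2 an *insertion*.

**Step 1: an epoch has fewer than $\Lambda$ insertions.** An insertion multiplies $\det A_\gamma$ by $1+z/z=2$ and has mass $1/z<1/m$. Suppose an epoch reaches its $\Lambda$-th insertion. Its total mass is then at most $\Lambda/m\le1$. Since $\|\phi_k(a)\|^2\le2$, we get
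$$(2K+2)^{d+1}\le2^\Lambda=\det(KA_\gamma)\le(2K+1)^{d+1},$$
a contradiction. So the loop terminates and each epoch has total mass at most $1/L$. In particular, $\sum_\gamma\nu_{k,\gamma}$ has mass at most one, and $p_k$ is well defined.

**Step 2: the cost of exploration.** An insertion at $a$ has $\Delta_k(a)/z\le1/\gamma$, and $\Delta_k\le2$ always. Hence a $\gamma$-epoch contributes at most $\min\{\Lambda/\gamma,\,2/L\}$ to $\sum_k\mathbb E_{p_k}\Delta_k$.

Charge each epoch to the reset that ends it. A round with $\gamma_k>0$ is charged at most $\sum_{\gamma\ge\gamma_k}\Lambda/\gamma\le2\Lambda/\gamma_k$. A round with $\gamma_k=0$ is charged at most $2$. The epochs not ended by a reset contribute at most $2$ in total. Thus
$$\sum_k\mathbb E_{p_k}\Delta_k\le2+2\,\#\{k:\gamma_k=0\}+\sum_{k:\gamma_k>0}\frac{2\Lambda}{\gamma_k}.\tag{4}$$

**Step 3: one round.** A round with $\gamma_k=0$ has regret at most $2$. Fix a round with $\gamma:=\gamma_k>0$. By the definitions of $x_k$ and $\Delta_k$,
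$$\mathbb E_{p_k}\langle a_k^*-a,\theta_k\rangle=\big[x_k(a_k^*)-\Delta_k(a_k^*)\big]+\mathbb E_{p_k}\Delta_k-\mathbb E_{p_k}x_k .\tag{5}$$
The last term satisfies $-\mathbb E_{p_k}x_k\le1/\gamma+\frac\gamma4\mathbb E_{p_k}x_k^2$.

Let $E$ be the $\gamma$-epoch that ends at $k$, and let $A$ be $A_\gamma$ just before its reset. Put $\vartheta=(\theta_k,-1)$, so that $x_k(a)=\langle\phi_k(a),\vartheta\rangle$. The stopping condition of the loop gives
$$x_k(a_k^*)\le\frac1\gamma\|\phi_k(a_k^*)\|_{A^{-1}}^2+\frac\gamma4\|\vartheta\|_A^2\le\frac m\gamma+\Delta_k(a_k^*)+\frac\gamma4\|\vartheta\|_A^2.\tag{6}$$

Let $B(E)$ be the path length of $\theta$ within $E$. For $t\in E$ we have $\gamma_t\ge\gamma$,
$$\langle\phi_t(a),\vartheta\rangle=x_t(a)+\langle a,\theta_k-\theta_t\rangle,\qquad\text{and}\qquad\|\theta_k-\theta_t\|^2\le2B(E).$$
Now $A=I/K+\sum_{t\in E}\int\phi_t\phi_t^\top d\nu_{t,\gamma}$, and these measures have total mass at most $1/L$. Therefore
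$$\frac\gamma4\|\vartheta\|_A^2\le\frac{\Gamma}{2K}+\frac12\sum_{t\in E}\gamma_t\int x_t^2\,d\nu_{t,\gamma}+\frac{\Gamma}{L}B(E).\tag{7}$$

**Step 4: summation.** As $k$ varies, each epoch appears in (7) at most once. For each $\gamma$ the epochs are disjoint, and $\sum_\gamma\nu_{t,\gamma}\le p_t$. So the right sides of (7) sum to at most
$$\frac\Gamma2+\frac12\sum_t\gamma_t\mathbb E_{p_t}x_t^2+\Gamma B_K .$$
Combine this with (4)–(6), and use $m+2\Lambda+1\le4m$ and $2+\Gamma/2+\Gamma B_K\le4\Gamma B_K$. ∎

## Appendix B: Proof of Lemma 4.2

Steps 1 and 2 are deterministic and concern one block, with rounds $t=1,\dots,\tau$, where $\tau\le\ell\le n\le K$. Put
$$b=\sum_{t<\tau}\|\theta_{t+1}-\theta_t\|,\qquad Q=\sum_t\epsilon_t^2,\qquad F=\min_w\Big\{\frac{\|w\|^2}{K}+\sum_t(r_t-\langle\psi_t,w\rangle)^2\Big\}.$$

**Step 1: the features fit the data.** We claim that
$$F-Q\le\frac{Q+2}{K}+6Hb\sqrt Q+10H^2b.\tag{8}$$

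Index coordinates by the dyadic subintervals $I$ of $[2^{H-1}]$, and let $\chi_t(I)=\mathbf 1\{t\in I\}/\sqrt H$. Then $\|\chi_t\|=1$ and $\langle\chi_i,\chi_t\rangle=\kappa(i,t)$. So (3) is the sequence of predictions of the rule in Lemma F.1(ii), with inputs $a_t\otimes\chi_t$ and targets $f_t$.

The set $\{i+1,\dots,2^{H-1}\}$ is a disjoint union of at most $H$ dyadic intervals. Let $c_i$ equal $\sqrt H$ on those coordinates and $0$ elsewhere. Then $\|c_i\|\le H$ and $\langle c_i,\chi_t\rangle=\mathbf 1\{t>i\}$. Hence $U=\sum_{i<\tau}(\theta_{i+1}-\theta_i)\otimes c_i$ satisfies
$$\|U\|\le Hb,\qquad\langle U,a_t\otimes\chi_t\rangle=\langle a_t,\theta_t-\theta_1\rangle .$$

Take the targets $f_t=r_t-\langle a_t,\theta_1\rangle$. The residuals of $U$ are exactly the $\epsilon_t$, so Lemma F.1(ii) gives
$$\sum_t(f_t-f_t^\eta)^2\le Q+2\eta Q+H^2b^2/\eta.\tag{9}$$
By linearity of the filter, $f_t-f_t^\eta=r_t-\langle a_t-a_t^\eta,\theta_1\rangle-r_t^\eta$. This equals $r_t-\langle\psi_t,w\rangle$ for the vector $w$ that has $(\theta_1,1)$ in the slot of $\eta$ and zeros elsewhere, and $\|w\|^2\le2$. There are three cases.

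- Suppose $2Hb\le\sqrt Q$. Take the least $\eta\in\mathcal H$ with $\eta\sqrt Q\ge Hb$, so that $H^2b^2/\eta\le Hb\sqrt Q$. If $\eta=2^{-H}$, then $2\eta Q\le Q/K$. Otherwise $\eta\sqrt Q<2Hb$, and $2\eta Q\le4Hb\sqrt Q$.
- Suppose $\sqrt Q<2Hb$ and $b\le1$. With $\eta=1/2$, the last two terms of (9) sum to at most $2Hb\sqrt Q+2H^2b$.
- Suppose $\sqrt Q<2Hb$ and $b>1$. Let $w$ instead select the first coordinate of $\psi_t$. Lemma F.1(i), with weights $1$ and labels $r_t$, gives
$$\sum_t(r_t-\langle a_t,v_t\rangle)^2\le2Q+2(Q+1+4b)\le Q+6Hb\sqrt Q+10b .$$

In each case (8) follows.

**Step 2: ridge regression.** Before round $t$, the ridge objective equals its minimum plus $\|w-w_t\|_{G_t}^2$, where $w_t$ is the minimizer and $g_t=\langle\psi_t,w_t\rangle$. Adding the $t$-th square therefore raises the minimum by $(r_t-g_t)^2/(1+\|\psi_t\|^2_{G_t^{-1}})$. This gives the known identity
$$F=\sum_t(1-u_t)(r_t-g_t)^2$$
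(see Zhdanov and Kalnishkan, 2013). With $e_t=g_t-\mu_t$, it reads
$$\sum_t(1-u_t)e_t^2=2\sum_t(1-u_t)e_t\epsilon_t+\sum_tu_t\epsilon_t^2+(F-Q).\tag{10}$$

Lemma F.1(ii) with comparator $0$ gives $\sum_t(f_t-f_t^\eta)^2\le2\sum_tf_t^2$ for every scalar sequence. Hence $\sum_t\|a_t-a_t^\eta\|^2\le2\tau$. Since $|r_t|\le2$, also $\sum_t(r_t^\eta)^2\le24\tau$. Thus $\sum_t\|\psi_t\|^2\le27HK$. Using $x/(1+x)\le\log(1+x)$, we obtain
$$\sum_tu_t\le\log\det(KG_{\tau+1})\le\big(1+H(d+1)\big)\log(1+27HK^2)\lesssim d\iota^2.\tag{11}$$

**Step 3: concentration.** The cell and block of round $k$, and the numbers $u_k$ and $e_k$, are determined by $(\mathcal F_k,a_k)$. We may therefore apply Lemma F.2 with the indicator of a given cell or block included in the summands.

Put $\zeta=\log(6H^2K/\delta)\lesssim\iota$. By a union bound over at most $3KH^2$ events, the following hold with probability at least $1-\delta/2$, for every cell $(s,n)$ with $\rho<1$ and each of its blocks:
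$$\sum_{\text{cell}}(1-u_k)e_k\epsilon_k\le\frac14\sum_{\text{cell}}(1-u_k)e_k^2+2\zeta,\qquad\sum_{\text{cell}}u_k\epsilon_k^2\le2s^2\sum_{\text{cell}}u_k+\zeta,\qquad Q\le2s^2\ell+\zeta .$$

By convexity, $(y_k-\mu_k)^2\le(1-u_k)e_k^2+u_k\epsilon_k^2$. Summing (10) over the blocks and using the first inequality above,
$$\sum_{\text{cell}}(y_k-\mu_k)^2\le8\zeta+3\sum_{\text{cell}}u_k\epsilon_k^2+2\sum_{\text{blocks}}(F-Q).$$

The cell has at most $2n/\ell$ blocks. Their path lengths $b$ sum to at most $B_K$ by the triangle inequality, and their terms $(Q+2)/K$ sum to at most $3$. So (8) and (11) give
$$\sum_{\text{cell}}(y_k-\mu_k)^2\lesssim\iota^2\Big(\frac{ds^2n}{\ell}+B_Ks\sqrt\ell+B_K\Big).$$
Finally, the definition of $\rho$ gives $n\rho/B_K=(ds/\rho)^2$, so $\ell=\lceil(ds/\rho)^2\rceil$. Therefore
$$\frac{ds^2n}{\ell}\le\frac{n\rho^2}{d},\qquad B_Ks\sqrt\ell\le\frac{B_Kds^2}{\rho}+B_K=\frac{n\rho^2}{d}+B_K.\qquad∎$$

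## Appendix C: Proof of Theorem 4.3

If $dB_K>K$, then $\mathcal R(\sigma)\ge K$ and the claim is trivial. Assume $dB_K\le K$.

The rate $\gamma_k$ is a function of $\sigma_1,\dots,\sigma_k$. It is therefore $\mathcal F_k$-measurable, although the learner does not know it when drawing $a_k$. By Lemma F.2(i), with probability at least $1-\delta/2$,
$$\mathrm{Regret}(K)\le2\sum_k\mathbb E_{p_k}\langle a_k^*-a,\theta_k\rangle+2\iota,\qquad\sum_k\gamma_k\mathbb E_{p_k}x_k^2\le2\sum_k\gamma_kx_k(a_k)^2+8\Gamma\iota .$$
Lemma F.1(i), with weights $\gamma_k/\Gamma$, gives
$$\sum_k\gamma_kx_k(a_k)^2\le\sum_k\gamma_k(y_k-\mu_k)^2+5\Gamma B_K .$$
Combining these with Lemma 4.1,
$$\mathrm{Regret}(K)\lesssim\#\{k:\gamma_k=0\}+\sum_{k:\gamma_k>0}\Big(\frac m{\gamma_k}+\gamma_k(y_k-\mu_k)^2\Big)+\iota\,\Gamma B_K.\tag{12}$$

We now work on the event of Lemma 4.2 as well, and bound the first two terms of (12) cell by cell. Note that $m\lesssim d\iota^2$ and $dK/\Gamma+\Gamma B_K\le3\sqrt{dB_KK}$.

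A cell with $\rho\ge1$ contributes at most $n$. In a cell with $\rho<1$, the common rate $\gamma$ satisfies $\gamma\le\min\{\Gamma,d/\rho\}$ and $1/\gamma\le2\rho/d+1/\Gamma$. In both cases the contribution is at most
$$C\iota^2\big(n\min\{1,\rho\}+\sqrt{dB_KK}\big).$$

It remains to bound $n\min\{1,\rho\}=\min\{n,(d^2B_K)^{1/3}(ns)^{2/3}\}$ for a nonempty cell.

- If $s>2^{1-H}$, at least $n$ rounds have $\sigma_k>s/2$. Then $s<2\sigma_{(n)}$, and the quantity is at most $2\Psi(\sigma)$.
- If $s=2^{1-H}$, then $ns\le1$. Since $K\ge d$, the quantity is at most $(d^2B_K)^{1/3}\le\sqrt{dB_KK}$.

Summing over at most $H^2\lesssim\iota^2$ cells completes the proof. ∎

## Appendix D: Proof of Theorem 4.7

It suffices to prove a lower bound for each of the two terms of $\mathcal R(\sigma)$. In each case we draw the parameter path at random before play and bound the average regret. Some fixed path is then at least as hard.

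**The term $\Psi(\sigma)$.** Fix $n$ with $s:=\sigma_{(n)}>0$, and put $\rho=\min\{1,(d^2B_Ks^2/n)^{1/3}\}$. On the $n$ noisiest rounds let $\mathcal D_k=\{\pm d^{-1/2}\}^d$. On the other rounds let $\mathcal D_k=\{0\}$, so that they reveal nothing.

Split the $n$ rounds, in time order, into $N=\lceil B_K/\rho\rceil$ groups of size at most $\lceil n/N\rceil$, some possibly empty. In each group let $\theta_k=\rho v/(4\sqrt d)$, with a fresh uniform $v\in\{\pm1\}^d$. The parameter changes only between groups, so the path length is at most $(N-1)\rho/2\le B_K$.

The square root $h$ of the density of $\xi_k$ is absolutely continuous on $\mathbb R$, with $\int(h')^2=\pi^2/4$. For every shift $t$, therefore,
$$\int h(x)h(x-t)\,dx=1-\frac12\int\big(h(x)-h(x-t)\big)^2dx\ge1-\frac{\pi^2t^2}{8}.$$
Flipping $v_j$ moves each mean reward of the group by $\rho/(2d)$, which is a shift of at most $\rho/(2ds)$ in $\xi_k$. Before any round, the learner has seen at most $n/N\le n\rho/B_K$ rewards from the current group.

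Condition on all other signs and apply Lemma F.3 with
$$\beta\le\frac{n\rho}{B_K}\cdot\frac{\pi^2\rho^2}{32d^2s^2}\le\frac{\pi^2}{32}<\frac13 .$$
The $j$-th coordinate of $a_k$ then has the wrong sign with probability at least $1/9$. Each wrong sign costs $\rho/(2d)$, so the expected regret is at least $n\rho/18$. Maximizing over $n$ gives $\Psi(\sigma)/18$.

**The term $\min\{K,\sqrt{dB_KK}\}$.** Let $J=d-1$. The arms are $0$ and $(\mathbf e_1+\mathbf e_{j+1})/\sqrt2$ for $j\in[J]$. The default parameter is $-\frac{\sqrt2}{8}\mathbf e_1$, under which every nonzero arm has mean $-1/8$. Put
$$N=\lfloor B_K\rfloor,\qquad T=\lfloor K/N\rfloor,\qquad w=\min\{T,\lceil\sqrt{JT}\rceil\},\qquad M=\lfloor T/w\rfloor .$$

Use $N$ phases of length $T$, each containing $M$ disjoint windows of length $w$. Independently in each phase, with probability $1/2$, choose a uniform pair of an arm $j\in[J]$ and a window. During that window add $\frac{\sqrt2}{4}\mathbf e_{j+1}$ to the parameter. This raises the mean of arm $j$ to $1/8$ and changes no other mean. The path length is at most $N\le B_K$.

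Fix a phase. Condition on the earlier phases, the learner's random seed and all the noise variables, and consider the run in which no pair is chosen.

- Suppose this run plays nonzero arms at least $JM/2$ times. It occurs with probability at least $1/2$, so the expected regret of the phase is at least $JM/32$.
- Otherwise it misses at least half of the $JM$ pairs. If a missed pair is chosen, the run is unchanged and loses at least $w/8$. The expected regret is then at least $w/32$.

Since $JM\ge JT/(2w)\ge\sqrt{JT}/4$, the total is at least
$$\frac{N}{128}\min\{T,\sqrt{JT}\}\gtrsim\min\{K,\sqrt{dB_KK}\}.\qquad∎$$

## Appendix E: Proof of Theorem 5.1

**(a) Hidden levels.** The arms are $\pm1$, and $\Delta=1/(4q^2)$. Use $q^2$ blocks of length $q^3$. In each block let $\theta_k=v\Delta$, with a fresh uniform sign $v$. The path length is at most $1/2$.

Each round is independently *loud* with probability $1/q$, and *quiet* otherwise. The reward is $a_kY_k$, where $Y_k$ has mean $\theta_k$ and is drawn as follows.

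- In a loud round, $Y_k\in\{\pm1/2\}$ and $\sigma_k=1$.
- In a quiet round, $Y_k=v/2$ with probability $2\Delta$, and $Y_k=0$ otherwise. Its variance is at most $\Delta$, and we set $\sigma_k=\sqrt\Delta=1/(2q)$.

The learner does not see which rounds are loud. Given $v$, the $Y_k$ of a block are therefore i.i.d. The probabilities $\pi_\pm=\mathbb P(Y_k=\pm v/2)$ satisfy $\pi_+-\pi_-=2\Delta$ and $\pi_++\pi_-\ge1/q$. The affinity between the laws of $Y_k$ under the two signs is
$$1-(\sqrt{\pi_+}-\sqrt{\pi_-})^2\ge1-4\Delta^2q=1-\frac1{4q^3}.$$
By Lemma F.3 with $\beta=1/4$, the wrong arm is played in each round with probability at least $9/64$. The expected regret is thus at least $9/64$ of its largest possible value, $2\Delta K=q^3/2$.

By the Chernoff bound, more than $2q^4$ rounds are loud with probability at most $e^{-q^4/3}<1/64$. So some fixed choice of the signs, and of at most $2q^4$ loud rounds, has expected regret at least $q^3/16$. For this choice, $S_K\le2q^4+q^4/2$.

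**(b) Arm-dependent levels.** The arms are $0$ and $1$. Put $\Delta=1/(8q)$ and $P=q^3/2$. Use $q$ phases, each made of $q$ windows of length $q^3$. By default $\theta_k=-\Delta$. Independently in each phase, with probability $1/2$, one uniform window has $\theta_k=\Delta$. The path length is at most $1/2$.

The first $P$ pulls of arm $1$ in a phase return $\pm1/2$ with mean $\theta_k$, and have $\sigma_k=1$. All other pulls are noiseless and have $\sigma_k=0$. Thus $S_K\le q^4/2$. The levels are determined by the learner's own actions, so they carry no information.

Fix a phase and condition on the past. Stop the transcript of the phase just before the reward of a $(P+1)$-st pull of arm $1$, if there is one. Let $\mathbb P_0$ be its law when no window is chosen, and $\mathbb P_j$ its law when window $j$ is chosen.

Let $\mathcal E$ be the event that arm $1$ is pulled at most $P$ times in the phase. It is determined by the stopped transcript. Under $\mathbb P_0$ the regret is at least $\Delta P$ on $\mathcal E^c$. Under $\mathbb P_j$ it is at least $\Delta(q^3-P)=\Delta P$ on $\mathcal E$.

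A noisy pull in window $j$ contributes at most $4\Delta^2/(1/4-\Delta^2)\le17\Delta^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$. By the chain rule,
$$\frac1q\sum_{j=1}^q\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{17\Delta^2P}{q}=\frac{17}{128}.$$
The Pinsker and Jensen inequalities now give $\mathbb P_0(\mathcal E^c)+\frac1q\sum_j\mathbb P_j(\mathcal E)\ge1/2$. So each phase has expected regret at least $\Delta P/4=q^2/64$. Some fixed choice of windows therefore has expected regret at least $q^3/64$. ∎

## Appendix F: Technical Lemmas

These facts are standard, and we include proofs for completeness. The first follows Cesa-Bianchi et al. (1996) and Herbster and Warmuth (2001).

**Lemma F.1 (Widrow–Hoff rule).** *Let the inputs $a_t$ lie in the unit ball of a Euclidean space, and let $v_1=0$.*

*(i) Let $v_{t+1}=\Pi(v_t+\omega_t(y_t-\langle a_t,v_t\rangle)a_t)$ with $\omega_t\in[0,1]$. For every path $(\theta_t)$ of length $b$ in the unit ball,*
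$$\sum_t\omega_t\langle a_t,v_t-\theta_t\rangle^2\le\sum_t\omega_t(y_t-\langle a_t,\theta_t\rangle)^2+1+4b .$$

*(ii) Let $v_{t+1}=v_t+\eta(y_t-\langle a_t,v_t\rangle)a_t$ with $0<\eta\le1/2$. For every vector $U$,*
$$\sum_t(y_t-\langle a_t,v_t\rangle)^2\le(1+2\eta)\sum_t(y_t-\langle a_t,U\rangle)^2+\|U\|^2/\eta .$$

*Proof.* (i) Put $x=\langle a_t,v_t-\theta_t\rangle$ and $e=y_t-\langle a_t,\theta_t\rangle$. Projection does not increase the distance to $\theta_t$, so
$$\|v_{t+1}-\theta_t\|^2-\|v_t-\theta_t\|^2\le-2\omega_tx(x-e)+\omega_t(x-e)^2=\omega_t(e^2-x^2).$$
Also $\|v_{t+1}-\theta_{t+1}\|^2\le\|v_{t+1}-\theta_t\|^2+4\|\theta_{t+1}-\theta_t\|$. Sum over $t$.

(ii) Put $l=y_t-\langle a_t,v_t\rangle$ and $e=y_t-\langle a_t,U\rangle$. Using $2le\le(1-\eta)l^2+e^2/(1-\eta)$,
$$\|v_{t+1}-U\|^2-\|v_t-U\|^2\le2\eta l(e-l)+\eta^2l^2\le-\eta l^2+\frac{\eta e^2}{1-\eta}.$$
Sum over $t$ and use $1/(1-\eta)\le1+2\eta$. ∎

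**Lemma F.2.** *Each of the following three inequalities holds with probability at least $1-e^{-\zeta}$.*

*(i) For adapted $X_k\in[0,M]$ with conditional means $\bar X_k$,*
$$\sum_kX_k\le2\sum_k\bar X_k+M\zeta,\qquad\sum_k\bar X_k\le2\sum_kX_k+2M\zeta .$$

*(ii) For martingale differences $|\epsilon_k|\le1$ and predictable $X_k$,*
$$\sum_kX_k\epsilon_k\le\frac14\sum_kX_k^2+2\zeta .$$

*Proof.* Conditionally on the past, convexity gives $\mathbb Ee^{X_k/M}\le e^{2\bar X_k/M}$ and $\mathbb Ee^{-X_k/M}\le e^{-\bar X_k/(2M)}$ in (i). Hoeffding's lemma gives $\mathbb Ee^{X_k\epsilon_k/2}\le e^{X_k^2/8}$ in (ii). Apply Markov's inequality to the three resulting supermartingales. ∎

**Lemma F.3 (Le Cam).** *Consider two equally likely hypotheses. Suppose that, for every history and arm, the two laws of the $t$-th observation have affinity $\int\sqrt{dP\,dP'}\ge1-\beta_t$, where $\beta_t\ge0$ and $\sum_t\beta_t\le\beta\le1$. Then every test based on the transcript errs with probability at least $(1-\beta)^2/4$.*

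*Proof.* Integrating out the observations from last to first shows that the transcript laws have affinity $\alpha\ge\prod_t(1-\beta_t)\ge1-\beta$. The error probability is at least $\frac12\int\min(dP,dP')$. By Cauchy–Schwarz, $\alpha^2\le2\int\min(dP,dP')$. ∎
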